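# On phase retrieval without redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—No orthonormal basis does phase retrieval on all of $L_2(\mathbb R)$. We construct a uniformly bounded one that does phase retrieval on $L_p\cap L_2$ for every $1\le p<2$, and show that a Baire-generic orthonormal basis has the same uniqueness property. For the constructed bases, an a priori bound on the $L_p$ norms gives a stability estimate with no phase-dependent term. On a prescribed compact set of signals, this estimate can be made arbitrarily close to Lipschitz. For each $p\in[1,2)$ we also construct an orthonormal Gabor basis that does phase retrieval on $L_r\cap L_2$, $1\le r\le2$, exactly when $r\le p$. The integer translates of its window already suffice.**

***Index Terms*—Phase retrieval, orthonormal basis, Gabor system, Hausdorff–Young inequality**

## I. Introduction

Phase retrieval asks for a function $f$, up to a unimodular constant, given the moduli of its coefficients $\hat f(\omega)=(f,\varphi_\omega)$ in a system $\Phi=(\varphi_\omega)$. In other words, one wants to invert the map
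$$A_\Phi:f\mapsto|\hat f|.$$

Uniqueness on a whole Hilbert space requires redundancy, since $\Phi$ must have the complement property ([4], [5], [6]). For an orthonormal basis the failure is immediate:
$$A_\Phi(\varphi_1+\varphi_2)=A_\Phi(\varphi_1-\varphi_2).\tag{1}$$
Even for redundant frames, the inverse is never uniformly Lipschitz in infinite dimension ([5], [6]).

Steinerberger [2] showed that some stability survives on $L_p\cap L_2$, $1\le p<2$. His estimate for the Fourier transform, and its extension to continuous frames by Zakharova [1], have the form
$$\|f-g\|_2\lesssim\big\||\hat f|-|\hat g|\big\|_2+h_f(\|f-g\|_p)+\big\|\operatorname{Im}\overline{\hat f}|\hat f|^{-1}\hat g\big\|_2,\tag{2}$$
where $h_f(x)\to0$ as $x\to0$. Railo [3] gave a variant without the last term. All these estimates contain the distance $\|f-g\|_p$, which the measurements do not provide, so they do not yield uniqueness. The main tool in [1] is a Hausdorff–Young inequality for continuous frames, of which we need the following case.

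**Theorem 1.1:** ([7], [1]) Let $(e_n)$ be an orthonormal basis of $L_2(\mathbb R)$ with $M_n=\|e_n\|_\infty<\infty$. If $1<p\le2$ and $1/p+1/q=1$, then
$$\sum_n|(f,e_n)|^qM_n^{2-q}\le\|f\|_p^q .$$

In the setting of [1] the signals belong to $L_p$, but the frame vectors need not. The two functions in (1) may therefore be inadmissible. This suggests a question that seems not to have been asked:

*Can integrability replace redundancy? That is, can an orthonormal basis do phase retrieval on $L_p\cap L_2$, and how stably?*

For Gabor systems there is a further obstruction on $L_2$, which no amount of redundancy removes.

**Theorem 1.2:** ([8]) For no window $\varphi\in L_2(\mathbb R)$ and no lattice $\mathcal L\subset\mathbb R^2$ does the system $\{e^{2\pi ibx}\varphi(x-a)\}_{(a,b)\in\mathcal L}$ do phase retrieval on $L_2(\mathbb R)$.

The known ways around it restrict the signals to a fixed support or a shift-invariant space [12], use several windows [13], or abandon lattices [14].

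The closest results on bases are due to Cahill, Casazza and Daubechies [5, Prop. 2.9] and to Freeman and Taylor [9]. They obtain Riesz bases doing Hölder, respectively Lipschitz, stable phase retrieval on certain nonlinear sets. There, both signals must be approximable at a prescribed rate by given finite-dimensional subspaces. Stable phase retrieval on special closed subspaces is studied in [10]. On the whole space, two unitary measurements are the minimum for uniqueness [11].

### A. Mathematical setup

Functions are complex valued, $L_p=L_p(\mathbb R)$, $(f,g)=\int f\bar g$ and $T_kf=f(\cdot-k)$. For $1\le p<2$ we put $\beta=1/p-1/2$.

**Definition 1.1:** A system $\Phi$ *does phase retrieval on* $Y$ if $f,g\in Y$ and $|\hat f|=|\hat g|$ imply $f=cg$ with $|c|=1$.

We measure the error and the discrepancy of the data by
$$d(f,g)=\min_{|c|=1}\|f-cg\|_2,\qquad\delta(f,g)=\big\||\hat f|-|\hat g|\big\|_{\ell_2}.$$
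For a Parseval frame, both satisfy the triangle inequality and are at most $\|f-g\|_2$.

### B. Contributions

Section II answers the question positively. For specially constructed bases, Theorem 2.1 replaces (2) by an estimate that involves $L_p$ only through the norms of $f$ and $g$. We deduce almost Lipschitz stability on a prescribed compact set and show that Lipschitz stability fails. We also characterize the Banach spaces of signals on which some orthonormal basis does phase retrieval.

Section III constructs orthonormal Gabor bases with any prescribed critical exponent $p\in[1,2)$, whose windows have the best possible power of mean-square decay. It follows that Theorem 1.2 fails on $L_p$, $1\le p<2$, for every lattice. For the Gabor bases we prove uniqueness and weak stability, but no rate.

Several ideas are borrowed. Section II combines Naimark dilation with orthogonal mixing in the spirit of Olevskii [17]. The linear ancestor of Section III is the theorem of Atzmon and Olevskii [15] that the integer translates of one function can be complete in $L_r$, $r>2$. Storing many test functions in the tail of one generator is a device used in [16].

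## II. Stability

The following finite-dimensional fact is known (see [18]). A short proof is included in the Appendix.

**Lemma 2.1:** Every finite-dimensional complex Hilbert space has a finite Parseval frame for which $d(u,v)\le12\,\delta(u,v)$ for all $u,v$.

Let $(e_n)_{n\ge1}$ be an orthonormal basis of $L_2$ such that
$$M_n=\|e_n\|_\infty<\infty,\qquad\liminf_n M_n=0.\tag{3}$$
The Hermite functions are a uniformly bounded example. Let $P_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. For $J\subset\mathbb N$, Theorem 1.1 and Hölder's inequality give
$$\Big(\sum_{n\in J}|(f,e_n)|^2\Big)^{1/2}\le\Big(\sum_{n\in J}M_n^2\Big)^{\beta}\|f\|_p.\tag{4}$$
For $p=1$ this is immediate.

**Theorem 2.1:** Assume (3). Let $0<\eta\le1$, let $\ell_N\ge1$ be nondecreasing and tend to infinity, and let $\varepsilon_N\in(0,1]$ be nonincreasing. There is a unitary operator $U$ with $\|U-I\|\le\eta$ such that the basis $\varphi_n=Ue_n$ satisfies $\|\varphi_n\|_\infty\le M_n+\eta$ and does phase retrieval on $L_p\cap L_2$ for every $p\in[1,2)$. Moreover, for all such $p$, all $f,g\in L_p\cap L_2$ and all $N\ge1$,
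$$d(f,g)\le\frac{204\,\ell_N}{\eta}\Big(\delta(f,g)+\varepsilon_N^{\beta}\big(\|f\|_p+\|g\|_p\big)\Big)+2\|f-P_Nf\|_2.\tag{5}$$

*Proof.* By (4), signals bounded in $L_p$ have almost no energy along a sufficiently flat set of vectors $e_n$. We use these directions to carry redundant measurements. Decreasing $\varepsilon_N$ if necessary, we assume $\varepsilon_N\le e^{-\ell_N}$.

**Construction.** Put $\theta_j=\eta2^{-j-1}$ for $j\ge1$. We choose integers $0=N_0<N_1<\cdots$ and sets $I_j\subset(N_j,N_{j+1}]$ inductively.

Take $N_j$ larger than all indices used so far, with $\ell_{N_j}\ge2^j$, and let $V_j$ be the range of $P_{N_j}$. Take a frame for $V_j$ from Lemma 2.1. Replacing each vector $x$ by $L$ copies of $x/\sqrt L$, with $L$ large, we may assume that all its vectors have sup norm at most $1$. By (3), we can index it as $(x_n)_{n\in I_j}$, where $I_j\subset(N_j,\infty)$ and
$$\sum_{n\in I_j}M_n^2\le2^{-j}\varepsilon_{N_j}.\tag{6}$$

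Define
$$S_jv=\sum_{n\in I_j}(v,x_n)e_n,\qquad R_j=\exp\big(\theta_j(S_j-S_j^*)\big).$$
The operator $S_j$ maps $V_j$ isometrically into $V_j^\perp$ and vanishes on $V_j^\perp$. Hence $R_j$ is unitary, $\|R_j-I\|\le\theta_j$, and
$$
\begin{aligned}
R_jv&=\cos\theta_j\,v+\sin\theta_j\,S_jv &&(v\in V_j),\\
R_je_n&=e_n-\sin\theta_j\,x_n+(\cos\theta_j-1)S_jx_n &&(n\in I_j),\\
R_je_n&=e_n &&(n>N_j,\ n\notin I_j).
\end{aligned}\tag{7}
$$
In particular $R_j$ preserves $V_{j+1}$. The products $R_j\cdots R_1$ converge in norm to a unitary operator $U$ with $\|U-I\|\le\eta$.

**The basis vectors.** Put $R_0=I$ and $c_j=\prod_{s>j}\cos\theta_s\ge1/2$. Let $N_j<n\le N_{j+1}$. The rotations preceding $R_j$ fix $e_n$, and the first line of (7) applies to all those following it. Therefore
$$\varphi_n=c_jR_je_n+\sum_{s>j}c_s\sin\theta_s\,S_sR_{s-1}\cdots R_je_n.\tag{8}$$
By (6), $\|S_sv\|_\infty\le\|v\|_2$. Thus (7) and (8) give $\|\varphi_n\|_\infty\le M_n+2\sum_s\theta_s=M_n+\eta$.

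**Removing the flat directions.** Given $N$, let $j$ be the least index with $N_j\ge N$. Then $\ell_N\ge2^{j-1}$, so $\theta_j^{-1}\le4\ell_N/\eta$.

Put $J=\bigcup_{s\ge j}I_s$. Let $f',g'$ be obtained from $f,g$ by deleting their components along $e_n$, $n\in J$. By (4) and (6),
$$E:=\|f-f'\|_2+\|g-g'\|_2\le\varepsilon_N^\beta(\|f\|_p+\|g\|_p),$$
and $\delta':=\delta(f',g')\le\delta(f,g)+E$.

The function $f'$ is orthogonal to the range of every $S_s$ with $s\ge j$. So for $s\ge j$ and $N_s<n\le N_{s+1}$, formulas (7) and (8) yield
$$(f',\varphi_n)=\begin{cases}-c_s\sin\theta_s\,(f',x_n),&n\in I_s,\\ c_s\,(f',e_n),&n\notin I_s.\end{cases}\tag{9}$$
The same holds for $g'$.

**The estimate.** Write $P=P_{N_j}$. The first case of (9), with $s=j$, and Lemma 2.1 give
$$d(Pf',Pg')\le\frac{12\,\delta'}{c_j\sin\theta_j}\le\frac{48\,\delta'}{\theta_j}.$$
The second case gives $\|g'-Pg'\|_2\le\|f'-Pf'\|_2+2\delta'$. Also $\|f'-Pf'\|_2\le\|f-P_Nf\|_2$. Altogether,
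$$d(f,g)\le E+\frac{50\,\delta'}{\theta_j}+2\|f-P_Nf\|_2,$$
which implies (5). If $\delta(f,g)=0$, letting $N\to\infty$ gives $d(f,g)=0$, because $\ell_N\varepsilon_N^\beta\to0$. ∎

For example, start from the Hermite basis, with $\ell_N=\log(e+N)$ and $\varepsilon_N=e^{-N}$. Suppose $f\in L_p\cap L_2$ has $\|f-P_Nf\|_2=O(N^{-s})$ for some $s>0$. Taking $N$ to be about a suitable power of $1/\delta$ gives
$$d(f,g)\le C\,\delta\log(1/\delta)\qquad\text{whenever }0<\delta=\delta(f,g)\le1/2,$$
uniformly over $g\in L_2$ in any ball of $L_p$. The logarithm can be replaced by any function tending to infinity.

**Corollary 2.1:** Let $K\subset L_2$ be compact, and let $\rho:(0,1)\to(0,\infty)$ tend to infinity at $0$. There is a uniformly bounded orthonormal basis with the following property. For all $p\in[1,2)$ and $R>0$ there is $t_0>0$ such that, for $0<t<t_0$,
$$f\in K,\quad g\in L_2,\quad\|f\|_p,\|g\|_p\le R,\quad\delta(f,g)\le t\quad\Longrightarrow\quad d(f,g)\le t\rho(t).$$

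*Proof.* Start from the Hermite basis. Let $N(t)$ be the least $N\ge1/t$ with $\sup_{f\in K}\|f-P_Nf\|_2\le t$. Apply Theorem 2.1 with $\eta=1$, $\varepsilon_N=e^{-N}$ and
$$\ell_N=1+\inf\{\rho(t)^{1/2}:N(t)\ge N\}.$$
This sequence is nondecreasing and tends to infinity. At $N=N(t)$, (5) gives
$$d(f,g)\le204\big(1+\rho(t)^{1/2}\big)\big(t+2Re^{-\beta/t}\big)+2t,$$
which is at most $t\rho(t)$ for small $t$. ∎

Weak stability on $L_p$ balls is automatic, while the factor $\rho$ cannot be removed in general.

**Proposition 2.1:** Let $\Phi$ be an orthonormal basis, $1\le p<2$ and $f\in L_p\cap L_2$.

(a) Suppose $\Phi$ does phase retrieval on $L_p\cap L_2$. If $g_k\in L_2$, $\sup_k\|g_k\|_p<\infty$ and $\delta(f,g_k)\to0$, then $d(f,g_k)\to0$.

(b) If $f$ has at least two nonzero coefficients, no inequality $d(f,g)\le C\delta(f,g)$ holds for all $g$ in a neighbourhood of $f$ in $L_p\cap L_2$.

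*Proof.* (a) We have $\|g_k\|_2\to\|f\|_2$. Any weak $L_2$ limit $g$ of a subsequence lies in $L_p$ and satisfies $|\hat g|=|\hat f|$. Thus $g=cf$, and convergence of the norms makes the convergence strong.

(b) Let $|\hat f(n)|,|\hat f(n')|\ge a>0$ with $n\ne n'$, and put $w=i\hat f(n)\varphi_n$. For $t>0$, these two coordinates show that $d(f,f+tw)\ge at/\sqrt2$, whereas $\delta(f,f+tw)=O(t^2)$. Choose $u\in L_p\cap L_2$ with $\|u-w\|_2\le\epsilon$. Then
$$d(f,f+tu)\ge(a/\sqrt2-\epsilon)t,\qquad\delta(f,f+tu)\le\epsilon t+O(t^2).$$
Take $\epsilon$ small and then $t$ small. ∎

Although the construction is special, the uniqueness property is typical. Give the set of orthonormal bases the topology of $L_2$ convergence of each vector. This is the strong topology of the unitary group, which is a Polish space.

**Corollary 2.2:** The orthonormal bases doing phase retrieval on $L_p\cap L_2$ for all $p\in[1,2)$ form a dense $G_\delta$ set.

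*Proof.* Bases obtained by a unitary change of finitely many Hermite functions are dense and satisfy (3). Theorem 2.1 with small $\eta$ then gives density.

For rational $p\in[1,2)$ and $R\in\mathbb N$, the set $B=\{f:\|f\|_p,\|f\|_2\le R\}$ is compact and metrizable in the weak topology of $L_2$. The pairs with $d(f,g)>0$ form an open subset of $B\times B$, hence a countable union of compact sets. For each of these compact sets, the bases that fail to distinguish some pair in it form a closed set. Indeed, $(f_k,\varphi^{(k)})\to(f,\varphi)$ when $f_k\to f$ weakly and $\varphi^{(k)}\to\varphi$ strongly. Since $L_p\cap L_2$ increases with $p$, these countably many closed sets account for all failures. ∎

The same proof identifies exactly which signal spaces allow this phenomenon.

**Theorem 2.2:** Let $Y$ be a Banach space continuously embedded in $L_2$. Some orthonormal basis of $L_2$ does phase retrieval on $Y$ if and only if $Y$ has infinite algebraic codimension in $L_2$.

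*Proof.* Suppose the codimension is $k<\infty$. For any orthonormal basis, $Y$ contains a nonzero $u$ in the span of the first $k+1$ vectors and a nonzero $v$ in the span of the next $k+1$. The signals $u\pm v$ are not distinguished.

Suppose the codimension is infinite, and put $M(w)=\sup\{|(f,w)|:\|f\|_Y\le1\}$. Let $H_0\subset L_2$ be a closed subspace of finite codimension. If $M$ were bounded away from zero on the unit sphere of $H_0$, the orthogonal projection $Y\to H_0$ would have an adjoint that is bounded below. It would then be onto, giving $Y+H_0^\perp=L_2$, a contradiction.

Hence there is an orthonormal sequence along which $M$ tends to zero. Complete it to a basis $(e_n)$ and put $M_n=M(e_n)$. Then (4) holds with $\beta=1/2$ and $\|f\|_Y$ in place of $\|f\|_p$. The proof of Theorem 2.1 applies, with the statements about sup norms omitted. ∎

## III. Gabor bases

We now require all the basis vectors to be time-frequency shifts of one window.

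**Theorem 3.1:** Let $1\le p<2$. There is $\varphi\in L_2$ with $|\varphi|\le1$ such that:

(i) $\{e^{2\pi ilx}\varphi(x-k)\}_{k,l\in\mathbb Z}$ is an orthonormal basis of $L_2$;

(ii) for every integer $a\ge1$, the system $\{T_k\varphi\}_{k\in a\mathbb N}$ does phase retrieval on $L_p$;

(iii) $\int_{|x|>R}|\varphi|^2\le CR^{1-2/p}$ for $R\ge1$.

There is also a window with $|\varphi|\le1$ that satisfies (i), and satisfies (ii) for all $p\in[1,2)$ at once.

By (iii) and Hölder's inequality, $\int_{R<|x|\le2R}|\varphi|^r\le CR^{1-r/p}$ for $p<r\le2$. Thus $\varphi\in L_r$, and by (1) the whole basis fails on $L_r\cap L_2$. So for $1\le r\le2$ it does phase retrieval on $L_r\cap L_2$ exactly when $r\le p$. The exponent in (iii) is optimal, since any smaller one would force $\varphi\in L_p$.

**The Zak transform.** For $x\in[0,1)$ and $z=e^{2\pi i\omega}$, put
$$Zf(x,\omega)=\sum_kf(x+k)z^k.$$
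This is a unitary map from $L_2$ onto $L_2([0,1)^2)$. For a bounded function $m(x,\omega)=\sum_lm[x,l]z^l$, define
$$\Lambda_mf(k)=\int_0^1\!\!\int_0^1m\,Zf\,z^{-k}\,d\omega\,dx=\int_0^1\sum_lm[x,l]\,f(x+k-l)\,dx.$$
For $1\le r\le2$ we have $\int_0^1\|f(x+\cdot)\|_{\ell_2}\,dx\le\|f\|_r$. Parseval's identity and Minkowski's inequality therefore give the first of the bounds
$$\|\Lambda_mf\|_{\ell_2}\le\|m\|_\infty\|f\|_r,\qquad\|\Lambda_mf\|_{\ell_1}\le\Big(\sup_x\sum_l|m[x,l]|\Big)\|f\|_1.\tag{10}$$
The second follows by summing over $k$.

We will construct $m$ with $|m|=1$ and define $\varphi$ by $Z\varphi=\bar m$. Then $|\varphi|\le1$ and $(f,T_k\varphi)=\Lambda_mf(k)$. Property (i) holds because $Z$ maps the Gabor system to $\{e^{2\pi ilx}z^k\bar m\}$.

**Construction.** A *test* is a pair $(\psi,D)$, where $D\in\mathbb N$ and $\psi$ is a step function supported in $[-D,D]$, with rational jump points, values in $\mathbb Q+i\mathbb Q$, and $|Z\psi|\le1$. Enumerate the tests by $n\ge0$, and assign the $n$th test to all odd multiples $j$ of $2^n$. Write $(\psi_j,D_j)$ for the test assigned to $j\ge1$. The set $J$ of indices carrying any given test satisfies
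$$\sum_{j\in J}1/j=\infty.\tag{11}$$

For $N$ a power of two, the Rudin–Shapiro polynomial $r_N(z)=\sum_{l=0}^{N-1}\pm z^l$ satisfies $|r_N|\le\sqrt{2N}$ on the unit circle [19]. For powers of two $N_j$ to be chosen below, put
$$t_j=2D_jN_j,\qquad Q_j=N_j^{-1/2}z^{D_jN_j}r_{N_j}(z^{D_j}),\qquad h_j=2\operatorname{Re}\big(Q_j\overline{Z\psi_j}\big).$$
The coefficients $q_j(k)$ of $Q_j$ have modulus $N_j^{-1/2}$ on the $N_j$-element set
$$B_j=D_j\mathbb Z\cap[t_j/2,t_j)$$
and vanish elsewhere. Also $|Q_j|\le\sqrt2$ and $|h_j|\le3$, and $h_j$ is a trigonometric polynomial in $\omega$ of degree at most $t_j$.

For the first window of the theorem take $\theta_j=t_j^{-\beta}$. For the second take $\theta_j=1/\log t_j$. Set
$$m_j=\exp\Big(i\sum_{1\le s<j}\theta_sh_s\Big),\qquad m=\exp\Big(i\sum_{s\ge1}\theta_sh_s\Big).$$
Choose the $N_j$ successively, so large that $t_1\ge8$, $t_j\ge e^{t_{j-1}}$ for $j\ge2$, and
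$$\sup_x\sum_{|l|>t_j/4}|m_j[x,l]|\le1/t_j.\tag{12}$$
This is possible because $m_j$ depends only on the earlier choices, and each of its $\omega$-derivatives is bounded uniformly in $x$.

Put $t_0=\theta_0=1$. In both cases $\theta_j\to0$, and
$$t_j^{-1/2}\le\theta_j\le1,\qquad\sum_{s>j}\theta_s=o(\theta_j),\qquad\theta_st_s^\beta\le C\theta_jt_j^\beta\quad(0\le s\le j).\tag{13}$$
For the second window, (13) holds for every $p\in[1,2)$, with $C$ depending on $p$.

The $j$th test is recorded on $B_j$ with amplitude $\theta_jN_j^{-1/2}$. The next lemma limits how often the earlier stages can conceal it. Its proof is in the Appendix.

**Lemma 3.1:** If (13) holds for $p$, then for all $u\in L_p$, $\epsilon>0$ and $j\ge1$,
$$\#\{k:|\Lambda_{m_j}u(k)|>\epsilon\theta_jt_j^{-1/2}\}\le C\epsilon^{-p}\,j\,t_j\|u\|_p^p,$$
with $C$ independent of $u$, $\epsilon$ and $j$.

*Proof of Theorem 3.1.* We prove (ii) for both windows together. Property (iii) is checked in the Appendix.

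Let $f,g\in L_p$ satisfy $|\Lambda_mf|=|\Lambda_mg|$ on $a\mathbb N$. Define locally integrable functions $F,G$ by $ZF=mZf$ and $ZG=mZg$. It suffices to show that
$$|(F,\psi)|=|(G,\psi)|\tag{14}$$
for every $\psi$ occurring in a test. Indeed, by scaling and continuity, (14) extends to all compactly supported step functions with rational jump points. The two functionals then have the same kernel and the same modulus. Hence $F=cG$ with $|c|=1$, and so $f=cg$.

Fix $\psi$ and $\epsilon>0$. By (10), the sequence $(F,T_k\psi)=\Lambda_{m\overline{Z\psi}}f(k)$ is square summable. Choose a multiple $D$ of $a$ so large that $(\psi,D)$ is a test and
$$\sum_{l\ne0}|(F,T_{Dl}\psi)|^2\le\epsilon^2/32,\tag{15}$$
with the same bound for $G$. From now on $j\to\infty$ in the set $J$ of indices carrying this test.

Taylor's formula and (13) give
$$m=m_j+i\theta_jh_jm+\rho_j,\qquad\|\rho_j\|_\infty\le\tfrac92\theta_j^2+3\sum_{s>j}\theta_s=o(\theta_j).$$
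This splits $\Lambda_mf$ into three terms, which we estimate on $B_j$.

**First term.** The intervals $A_j=[t_j/4,2t_j)$ are disjoint. For $k\in B_j$, only coefficients $m_j[x,l]$ with $|l|>t_j/4$ contribute to $\Lambda_{m_j}(f1_{A_j^c})(k)$. By (10), (12) and (13),
$$\|\Lambda_{m_j}(f1_{A_j^c})\|_{\ell_2(B_j)}\le\|f\|_p/t_j=o(\theta_j).$$
By Lemma 3.1, the inequality
$$|\Lambda_{m_j}(f1_{A_j})(k)|\le\epsilon\theta_jN_j^{-1/2}\tag{16}$$
fails on a proportion of $B_j$ that is at most $2CD\epsilon^{-p}j\int_{A_j}|f|^p$. Since $\sum_j\int_{A_j}(|f|^p+|g|^p)<\infty$, (11) implies
$$\liminf_{j\in J}\ j\int_{A_j}(|f|^p+|g|^p)=0.$$
So for infinitely many $j\in J$, (16) and its analogue for $g$ hold together on at least half of $B_j$.

**Second term.** The sequence $\Lambda_{h_jm}f$ consists of the Fourier coefficients of $Q_ju+\overline{Q_j}v$, where
$$u=\int_0^1ZF\,\overline{Z\psi}\,dx=\sum_k(F,T_k\psi)z^k,\qquad v=\int_0^1ZF\,Z\psi\,dx.$$
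Both $u$ and $v$ are square integrable and independent of $j$.

Since $Q_j$ is a polynomial in $z^D$, the part of $Q_ju$ with frequencies in $D\mathbb Z$ is $Q_j\sum_l(F,T_{Dl}\psi)z^{Dl}$. By (15), it differs from $(F,\psi)Q_j$ by at most $\epsilon/4$ in $L_2$ norm.

The coefficients of $\overline{Q_j}v$ on $B_j$ involve only frequencies of $v$ that are at least $t_j$. As $|Q_j|\le\sqrt2$, their $\ell_2$ norm tends to zero. Thus
$$\|\Lambda_{h_jm}f-(F,\psi)q_j\|_{\ell_2(B_j)}\le\epsilon/4+o(1).$$

**Third term.** By (10), $\|\Lambda_{\rho_j}f\|_{\ell_2}=o(\theta_j)$.

**Conclusion.** For large $j\in J$ we have, on $B_j$,
$$\Lambda_mf=i\theta_j(F,\psi)q_j+\Lambda_{m_j}(f1_{A_j})+\theta_jE_j,\qquad\|E_j\|_{\ell_2(B_j)}\le\epsilon/3.$$
By Chebyshev's inequality, $|E_j(k)|>\epsilon N_j^{-1/2}$ on at most one ninth of $B_j$. The same is true for $g$. As $1/2+2/9<1$, there are $j\in J$ and $k\in B_j$ for which
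$$\Big|\theta_j^{-1}N_j^{1/2}|\Lambda_mf(k)|-|(F,\psi)|\Big|\le2\epsilon$$
and the same inequality holds for $g$ and $G$. Since $k\in a\mathbb N$, the two sides of (14) differ by at most $4\epsilon$. This proves (14). ∎

**Corollary 3.1:** For every lattice $\mathcal L\subset\mathbb R^2$, however sparse, there is a window in $L_2\cap L_\infty$ whose Gabor system over $\mathcal L$ does phase retrieval on $L_p$ for every $p\in[1,2)$.

*Proof.* Choose $(a,b)\in\mathcal L$ with $a>0$, and put $Wf(x)=a^{-1/2}e^{\pi ibx^2/a}f(x/a)$. This operator preserves the pairing $(\cdot,\cdot)$ and is invertible on each $L_p$. Let $\varphi$ be the second window of Theorem 3.1. Then $WT_k\varphi$ is a unimodular multiple of $e^{2\pi ikbx}(W\varphi)(x-ka)$, so the window $W\varphi$ has the required property. ∎

## Appendix

**Proof of Lemma 2.1.** Let $\gamma$ be a standard complex Gaussian vector, and let $A$ be Hermitian of rank at most two, with trace norm $\|A\|_1$. Then $(A\gamma,\gamma)$ is a linear combination of two independent standard exponential variables.

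If $A$ is semidefinite, then $\mathbb E|(A\gamma,\gamma)|=\|A\|_1$. If its nonzero eigenvalues are $\lambda_1>0>-\lambda_2$, then
$$\mathbb E|(A\gamma,\gamma)|=\frac{\lambda_1^2+\lambda_2^2}{\lambda_1+\lambda_2}\ge\tfrac12\|A\|_1.$$
The law of large numbers holds uniformly on the compact set of such $A$ with $\|A\|_1=1$. Hence there are samples $\gamma_1,\dots,\gamma_L$ for which the vectors $x_n=\gamma_n/\sqrt{2L}$ satisfy
$$\sum_nx_nx_n^*\le I,\qquad\sum_n|(Ax_n,x_n)|\ge\tfrac18\|A\|_1$$
for all such $A$.

For $A=uu^*-vv^*$ we have
$$\|A\|_1^2=(\|u\|^2+\|v\|^2)^2-4|(u,v)|^2\ge d(u,v)^2(\|u\|^2+\|v\|^2).$$
Cauchy–Schwarz gives $\sum_n|(Ax_n,x_n)|\le\delta(u,v)(\|u\|+\|v\|)$. Therefore $d\le8\sqrt2\,\delta\le12\,\delta$. Finally, decompose $I-\sum x_nx_n^*$ into positive rank-one operators and add the corresponding vectors. This produces a Parseval frame and can only increase $\delta$. ∎

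**Proof of Lemma 3.1.** Put $\mu_0=1$ and $\mu_s=m_{s+1}-m_s=m_s(e^{i\theta_sh_s}-1)$ for $s\ge1$, so that $m_j=\sum_{s=0}^{j-1}\mu_s$. Bernstein's inequality gives $|\partial_\omega h_s|\le6\pi t_s$, and hence $|\partial_\omega m_s|\le6\pi t_s$ by lacunarity. Consequently
$$|\mu_s|\le3\theta_s,\qquad|\partial_\omega\mu_s|\le C\theta_st_s,\qquad\sup_x\sum_l|\mu_s[x,l]|\le C\theta_st_s^{1/2}.\tag{17}$$
The last bound follows from the first two by Cauchy–Schwarz, treating $|l|\le t_s$ and $|l|>t_s$ separately.

Let $b=\theta_jt_j^\beta$ and $\lambda>0$. By (13), $\theta_s\le Cb\,t_s^{-\beta}$ for $s<j$. As in the Marcinkiewicz interpolation theorem, split $u=u_s+v_s$, where $u_s=u\,1_{\{|u|>\lambda t_s^{1/p}\}}$. By (10) and (17),
$$\Big\|\sum_{s<j}\Lambda_{\mu_s}u_s\Big\|_{\ell_1}\le Cb\sum_{s<j}t_s^{1-1/p}\|u_s\|_1\le Cb\,j\lambda^{1-p}\|u\|_p^p.$$
Using also Cauchy–Schwarz in $s$ and the lacunarity of $(t_s)$,
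$$\Big\|\sum_{s<j}\Lambda_{\mu_s}v_s\Big\|_{\ell_2}^2\le Cb^2j\int|u|^2\sum_{s:\,t_s^{1/p}\ge|u|/\lambda}t_s^{1-2/p}\le Cb^2j\lambda^{2-p}\|u\|_p^p.$$
Chebyshev's inequality now gives
$$\#\{k:|\Lambda_{m_j}u(k)|>b\lambda\}\le Cj\lambda^{-p}\|u\|_p^p.$$
Take $\lambda=\epsilon t_j^{-1/p}$. ∎

**Proof of Theorem 3.1 (iii).** Here $\theta_s=t_s^{-\beta}$ with $0<\beta\le1/2$. By (17), Parseval's identity and lacunarity, uniformly in $x$ and for $R\ge1$,
$$\Big(\sum_{|l|\ge R}|m[x,l]|^2\Big)^{1/2}\le C\sum_{s\ge1}t_s^{-\beta}\min(1,t_s/R)\le CR^{-\beta}.$$
Since $\varphi(x+k)=\overline{m[x,-k]}$, squaring and integrating over $x\in[0,1)$ gives (iii). ∎
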